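\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the Minimax Sample Size for Graph Learning From Multi-Attribute Gaussian Time Series: How Attributes and Memory Interact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long a stationary Gaussian time series with $p$ nodes and $m$ attributes per node must be observed to recover its conditional independence graph. The power spectral density has smoothness $\beta$ and eigenvalues bounded away from zero and infinity, the graph has bounded degree, and every edge has strength at least $\nu$ per attribute, where $\nu$ is small. For $\beta>1/4$, and for explicit ranges of $m$ and $p$, the minimax sample size is of exact order
\[
\max_{r=1,2,\ldots}\; m^{1-\frac1r}\,(\ln p)^{\frac1{2r}}\;\nu^{-\frac{2+1/\beta}{r}+\frac{1}{2\beta r^2}} .
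\]
We also find its exponent for every $\beta>0$ and every polynomial growth of $m$ in $1/\nu$. Each integer $r$ is the maximizer for some range of $m$, so there are infinitely many phases. In phases $r\ge2$ the sample size polynomially exceeds both $m$ and the classical nonparametric testing rate. This effect needs both many attributes and temporal dependence. The upper bound is attained in polynomial time by a multiscale expansion of the inverse spectral density. The lower bound holds for all estimators. The analysis is for the actual finite record and uses no incoherence condition.
\end{abstract}

\section{INTRODUCTION}\label{intro}
\IEEEPARstart{T}{he} conditional independence graph (CIG) of a multivariate time series joins two nodes when their series remain dependent given the entire paths of all other nodes. For a stationary Gaussian series with power spectral density (PSD) $S(f)$, the edges are the blocks of $S^{-1}(f)$ that do not vanish identically \cite{Dahlhaus}. In a multi-attribute model each of the $p$ nodes carries $m$ series, such as the voxels of a brain region or the readings of one pollutant at several stations.

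Tugnait \cite{Tugnait25} proposed penalized likelihood estimators for this model. He gave sufficient conditions for graph recovery, treating the PSD as constant on frequency bands and the discrete Fourier transform (DFT) vectors as independent. He left open how many samples are actually needed. That is the question studied here.

Two costs are apparent. To resolve an edge of strength $\nu$ in a PSD of smoothness $\beta$, one must look at about $\nu^{-1/\beta}$ frequency bands. To invert a smoothed periodogram, one needs at least $m$ DFT vectors in each band. It is natural to expect these costs to multiply. We show that they do not: the graph can be recovered when the smoothed periodogram of a single node is singular at the relevant resolution. The sample size is also not simply the larger of $m$ and the cost of detecting a smooth signal. Attributes and memory interact, and we find the exact form of the interaction.

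\subsection{RELATED WORK}
Sufficient conditions for learning the CIG of a single-attribute series are given in \cite{Jung,Tugnait22}. Recent work includes debiased inference for partial coherences \cite{Krampe}, chain graphs \cite{Fang} and time-delay embedding \cite{Tugnait26}. For i.i.d.\ multi-attribute data and degree $d$, Kolar, Liu and Xing \cite{Kolar} require $n\gtrsim d^2m^2\ln(mp)$ samples and irrepresentability. The closest lower bound is that of Hannak, Jung and G\"ortz \cite{Hannak}, of order $\nu^{-2}\ln p$ for $m=1$. It uses white processes, so it does not depend on smoothness. They match it for graphs of degree one when a common scalar filter acts on every node. We know of no published lower bound for multi-attribute dependent series.

We build on several known ideas. The rate $\nu^{-2-1/(2\beta)}$ is Ingster's rate for detecting a smooth signal \cite{Ingster}; see \cite{Neykov} for minimax conditional independence testing in fixed dimension. Kong and Valiant \cite{KV17,KV18} estimate spectra and residual variances from fewer i.i.d.\ samples than dimensions, using unbiased estimates of polynomials in a covariance matrix, with moment-matching lower bounds in \cite{KV18}. Expanding around a pilot estimate, and dropping the terms whose resolutions have too large a product, follows the higher-order influence functions of Robins et al.\ \cite{Robins08,Robins17}. Short cycles in Gram matrices govern the testing problem of \cite{Bubeck}. Our search over conditioning sets is that of Misra, Vuffray and Lokhov \cite{Misra}.

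\subsection{OUR CONTRIBUTIONS}
Theorem 1 gives an estimator and a sufficient sample size. Theorem 2 gives one necessary sample size for each integer $r\ge1$. Theorem 3 shows that the two match and describes the phases.

The estimator splits the record in frequency. This gives almost exactly independent folds however slowly the correlations decay. The lower bound compares two processes whose attributes are coupled around a cycle of length $2r$. Its main tool, Lemma 3, is an exact score identity for Gram matrices that gains one small factor for each link of the cycle.

\subsection{OUTLINE AND NOTATION}
Sec.\ \ref{SM} states the problem, Sec.\ \ref{est} the estimator and Sec.\ \ref{theory} the results. Sec.\ \ref{ex} works out the case $\beta=1$. Proofs are in the appendices.

We write $[p]=\{1,\ldots,p\}$ and $\iota=\sqrt{-1}$. The superscripts $\top$ and $H$ denote transpose and conjugate transpose. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Frequency integrals run over $[-\frac12,\frac12]$, and $*$ is convolution. For matrix functions of frequency we put $\|G\|_\infty=\sup_f\|G(f)\|$ and
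\[
\langle G,G'\rangle=\frac1m\int\tr\big(G(f)G'(f)^H\big)\,df,\qquad \|G\|_\star^2=\langle G,G\rangle .
\]
For a random scalar or vector, $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$.

\section{SYSTEM MODEL}\label{SM}
Let $x(t)=[z_1^\top(t),\ldots,z_p^\top(t)]^\top$, with $z_i(t)\in\mathbb R^m$ and $p\ge3$, be a zero-mean stationary Gaussian series with PSD $S(f)$. Put $\Phi=S^{-1}$. A superscript $(ij)$ selects the $m\times m$ block of nodes $i$ and $j$. For $A\subseteq[p]$, $S_A$ is the PSD of the nodes in $A$. The \emph{strength} of a pair $i\ne j$ is
\[
\nu_{ij}=\|\Phi^{(ij)}\|_\star ,
\]
and the edge set of the CIG is $\mathcal E=\{\{i,j\}:\nu_{ij}>0\}$.

Fix $0<a<b$, $\beta>0$, $H_0>0$ and an integer $d\ge2$. We use the following conditions.
\begin{itemize}
\item[(C1)] $aI\preceq S(f)\preceq bI$ for all $f$.
\item[(C2)] For all $i,j\in[p]$ and every integer $\ell\ge1$, some matrix trigonometric polynomial $Q$ of degree at most $\ell$ satisfies $\|S^{(ij)}-Q\|_\infty\le H_0\ell^{-\beta}$.
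\item[(C3)] Every node has at most $d$ neighbors.
\item[(C4)] $\nu_{ij}\ge\nu$ for every edge.
\end{itemize}
Condition (C2) is H\"older--Zygmund smoothness of order $\beta$. It holds, for instance, if the autocovariances satisfy $\sum_\tau|\tau|^\beta\|R^{(ij)}(\tau)\|\le H_0$. Under (C1), $\nu_{ij}$ is within constant factors of the $\|\cdot\|_\star$ norm of the partial coherence $(\Phi^{(ii)})^{-1/2}\Phi^{(ij)}(\Phi^{(jj)})^{-1/2}$.

\subsection{PROBLEM FORMULATION}
We observe $x(0),\ldots,x(n-1)$. The minimax sample size $n^*=n^*(p,m,\nu)$ is the least $n$ for which some estimator returns $\mathcal E$ with probability at least $0.95$ under every process satisfying (C1)--(C4). Our objective is to compare $n^*$ with
\begin{equation}\label{rates}
n_r=m\left(\frac{\sqrt{\ln p}}{m}\;\nu^{-2-\frac1\beta+\frac1{2\beta r}}\right)^{1/r}\quad(r=1,2,\ldots),\qquad \bar n=\sup_{r\ge1}n_r .
\end{equation}
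Positive constants $C,c,C_0,C_1,\nu_0$ may depend on $a,b,\beta,H_0,d$ and on the fixed parameter ($\epsilon$, $r$ or $\eta$) of the theorem at hand. They never depend on $p,m,\nu$ or $n$. The values of $C$ and $c$ may change from line to line.

\section{MULTISCALE GRAPH ESTIMATOR}\label{est}
Fix $\epsilon\in(0,1]$. With $C_1$ chosen in Appendix \ref{appA}, put
\begin{equation}\label{tuning}
\ell_0=\lfloor\nu^{-\epsilon/(2\beta+2)}\rfloor,\qquad L=(C_1/\nu)^{1/\beta},\qquad J=\lceil(4\beta+4)/(\beta\epsilon)\rceil .
\end{equation}
These are the coarsest scale, the finest scale and the order of the expansion.

\subsection{SPLITTING THE RECORD IN FREQUENCY}
Let $K_0=2\lceil\ln^2n\rceil$ and $P_0=6(2J+1)K_0$. Keeping these two numbers fixed, discard fewer than $P_0$ samples so that $P=n/P_0$ is an integer. Convolve the indicator of $\{0,\ldots,n/2-1\}$ with $K_0/2$ copies of the uniform distribution on $\{0,\ldots,n/K_0-1\}$. Rescale the result to a taper $h$ with $\sum_th(t)^2=1$. Define
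\begin{gather*}
\xi(s)=\sum_{t=0}^{n-1}h(t)x(t)e^{-\iota2\pi st/n},\\
\Lambda_u=\{0\le s<n:\ (3u-2)K_0\le (s\bmod P_0)<(3u-1)K_0\},\qquad u\in[2J+1].
\end{gather*}
The sets $\Lambda_u$ are interleaved combs separated by guard bands. We call them folds.

Let $F_\ell(f)=\sum_{|\tau|<\ell}(1-|\tau|/\ell)e^{-\iota2\pi f\tau}$ be the Fej\'er kernel and let $V_\ell=2F_{2\ell}-F_\ell$. For scales $\ell\in\mathcal D=\{\ell_0,2\ell_0,4\ell_0,\ldots\}$, put $W_{\ell_0}=V_{\ell_0}$ and $W_\ell=V_\ell-V_{\ell/2}$ for $\ell>\ell_0$. Given a node set $A$, let $\xi_A$ be the corresponding subvector of $\xi$. Fold $u$ estimates $W_\ell*S_A$ by
\[
\hat S^u_\ell(f)=\frac1{|\Lambda_u|}\sum_{s\in\Lambda_u}W_\ell(f-s/n)\,\xi_A(s)\xi_A(s)^H .
\]

\subsection{TRUNCATED EXPANSION OF THE INVERSE PSD}
The pilot $B(f)$ is obtained by applying $y\mapsto1/\max(y,a/2)$ to the eigenvalues of $\hat S^{2J+1}_{\ell_0}(f)$. Put
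\[
\Gamma_\ell=1_{\{\ell=\ell_0\}}I-B\,(W_\ell*S_A),\qquad \hat\Gamma^u_\ell=1_{\{\ell=\ell_0\}}I-B\hat S^u_\ell .
\]
Then $\sum_{\ell\in\mathcal D}\Gamma_\ell=I-BS_A$. Whenever $\sum_\ell\|\Gamma_\ell\|_\infty<1$, the Neumann series gives
\begin{equation}\label{neumann}
S_A^{-1}=\sum_{k\ge0}\ \sum_{(\ell_1,\ldots,\ell_k)\in\mathcal D^k}\Gamma_{\ell_1}\cdots\Gamma_{\ell_k}B .
\end{equation}
A factor of scale $\ell$ has size at most of order $\ell^{-\beta}$, whereas its estimation error grows like $\sqrt{m\ell/n}$. We therefore keep only some of the terms.

For $w\in\mathcal D^r$, let $\Pi(w)$ be the product of its entries and $\lambda(w)$ their maximum. Call $w$ \emph{light} if
\[
\Pi(w)\,\lambda(w)^{-1/4}\le L^{1-1/(4r)},
\]
and \emph{heavy} otherwise. Let $\mathcal W$ consist of the tuples of length $0,\ldots,J$ all of whose nonempty subtuples are light. In particular, their entries are at most $L$. For distinct $i,j\in A$, define
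\begin{equation}\label{psihat}
\hat\Psi=\Big(\sum_{(\ell_1,\ldots,\ell_k)\in\mathcal W}\hat\Gamma^1_{\ell_1}\hat\Gamma^2_{\ell_2}\cdots\hat\Gamma^k_{\ell_k}B\Big)^{(ij)} .
\end{equation}
Define $\hat\Psi'$ in the same way from folds $J+1,\ldots,2J$, and set $\hat\rho_{ij}(A)=\operatorname{Re}\langle\hat\Psi,\hat\Psi'\rangle$. The noise in $\hat\Psi$ is usually much larger than $\nu$. Only the inner product of the two copies has to be accurate.

\subsection{EDGE SELECTION}
For $i<j$, put $\{i,j\}$ in $\hat{\mathcal E}$ if and only if
\begin{equation}\label{rule}
\min_{|A_1|\le d}\ \max_{|A_2|\le d}\ \hat\rho_{ij}\big(\{i,j\}\cup A_1\cup A_2\big)\ \ge\ \nu^2/3 .
\end{equation}
There are at most $p^{2d+2}$ statistics. Each is computable to the required accuracy, by a Riemann sum, in time polynomial in $n$ and $m$.

\section{THEORETICAL ANALYSIS}\label{theory}
\noindent{\it THEOREM 1 (Sufficient Sample Size).} Fix $\epsilon\in(0,1]$. There are $C_0$ and $\nu_0$ such that the following holds. Assume (C1)--(C3), $\nu\le\nu_0$ and
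\begin{equation}\label{upper}
n\ge C_0\Big[\Big(1+\frac{\ln p}{m}\Big)\big(\bar n+m\nu^{-\epsilon}\big)+\nu^{-1/\beta-\epsilon}\ln p\Big].
\end{equation}
Then, with probability at least $0.95$, $\hat{\mathcal E}$ contains no false edge and contains every pair with $\nu_{ij}\ge\nu$. Under (C4) this means $\hat{\mathcal E}=\mathcal E$. $\quad\bullet$

Theorem 1 is proved in Appendix \ref{appA}. Theorems 2 and 3 are proved in Appendix \ref{appB}.

\medskip\noindent{\it THEOREM 2 (Necessary Sample Size).} Fix an integer $r\ge1$. There are $c$, $C_0$ and $\nu_0$ such that, for $\nu\le\nu_0$:
\begin{itemize}
\item[(i)] $n^*\ge c\,\nu^{-1/\beta}$;
\item[(ii)] $n^*\ge c\,n_r$, provided that $m\ge\max\{2r(2r+1),\ln p\}$ and $n_r\,\nu^{1/(\beta r)}\ge C_0\ln(pm/\nu)$. $\quad\bullet$
\end{itemize}

\medskip\noindent{\it THEOREM 3 (Minimax Sample Size).} Let $m\ge\max\{6,\ln p\}$.
\begin{itemize}
\item[(i)] Let $\beta>1/4$ and fix $\eta>0$. If $\nu\le\nu_0$, $m\le\nu^{-(2+1/\beta-\eta)}$ and $\ln p\le\nu^{-(4-1/\beta-\eta)}$, then
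\[
c\,\bar n\le n^*\le C\,\bar n .
\]
\item[(ii)] Let $\beta>0$ and $\mu\ge0$. If $\nu\to0$ with $m=\nu^{-\mu+o(1)}$ and $\ln p=\nu^{-o(1)}$, then $n^*=\nu^{-e(\mu)+o(1)}$, where
\[
e(\mu)=\max\Big\{\frac1\beta,\ \sup_{r\ge1}e_r(\mu)\Big\},\qquad e_r(\mu)=\mu+\frac{2+1/\beta-\mu}{r}-\frac1{2\beta r^2}. \quad\bullet
\]
\end{itemize}

\medskip\noindent{\it REMARK 1 (The Phases).} As a function of $1/r$, the exponent $e_r(\mu)$ is a concave parabola with vertex $2\beta+1-\beta\mu$. Hence the maximizer passes from $r$ to $r+1$ at
\[
\mu_r=2+\frac1\beta-\frac1{2\beta}\Big(\frac1r+\frac1{r+1}\Big).
\]
For $\beta>1/4$ this gives three regimes.
\begin{itemize}
\item For $\mu\le\mu_1=2+\frac1{4\beta}$, the exponent is the testing exponent $2+\frac1{2\beta}$. Additional attributes cost nothing until $m\approx n^{(8\beta+1)/(8\beta+2)}$.
\item For $\mu_1<\mu<2+\frac1\beta$, every $r\ge2$ occurs in turn, and $e(\mu)>\max\{\mu,2+\frac1{2\beta}\}$. This window closes as $\beta\to\infty$, so it is an effect of memory.
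\item For $\mu\ge2+\frac1\beta$, we have $n^*=m^{1+o(1)}$. $\quad\Box$
\end{itemize}

\medskip\noindent{\it REMARK 2 (Comparison With \cite{Tugnait25}).} The model of \cite{Tugnait25} has $M$ bands on which the PSD is constant. In our normalization, its Theorem 3 asks for $n\gtrsim Mm^2(p+m|\mathcal E|)\,\nu^{-2}\ln(mp)$. That argument first estimates $\Phi$ to within $\nu$. A parameter count suggests that doing this for even one $\beta$-smooth block takes about $m\nu^{-2-1/\beta}$ samples. In contrast, \eqref{rates} gives $\bar n\le\max\{m,\sqrt{\ln p}\,\nu^{-2-1/\beta}\}$. $\quad\Box$

\section{EXAMPLE}\label{ex}
Take $\beta=1$, which covers Lipschitz spectra, and $m=\nu^{-\mu}$. Theorem 3 gives the following exponents.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccccc}\hline\hline
$\mu$ & $[0,\frac94]$ & $[\frac94,\frac{31}{12}]$ & $[\frac{31}{12},\frac{65}{24}]$ & $\cdots$ & $[3,\infty)$\\ \hline
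$r$ & $1$ & $2$ & $3$ & $\cdots$ & $\infty$\\
$e(\mu)$ & $\frac52$ & $\frac\mu2+\frac{11}8$ & $\frac{2\mu}3+\frac{17}{18}$ & $\cdots$ & $\mu$\\ \hline\hline
\end{tabular}
\end{center}
At $\mu=5/2$, both $m$ and the testing rate equal $\nu^{-5/2}$. Nevertheless a graph on three nodes requires order $\nu^{-21/8}$ samples, and that many suffice.

\section{CONCLUSIONS}
We found the minimax sample size for learning the CIG of a multi-attribute Gaussian time series with a smooth PSD. It is determined up to constants in the range of Theorem 3(i), and in exponent for all $\beta$ and $\mu$. Our constants depend on the degree, and the estimator uses the parameters of the class. We have not studied adaptation to these parameters, or numerical performance.

\section*{APPENDIX}
\subsection{PROOF OF THEOREM 1}\label{appA}
We use the Hanson--Wright inequality \cite{RV} in moment form. If $g$ is a centered real Gaussian vector with covariance $\preceq bI$, $Q$ is a complex matrix and $q\ge2$, then
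\begin{equation}\label{HW}
\|g^\top Qg-\E\, g^\top Qg\|_{L^q}\le C\big(\sqrt q\,\|Q\|_F+q\|Q\|\big).
\end{equation}
Moment bounds are turned into tail bounds by $\mathbb P(|Y|>e\|Y\|_{L^q})\le e^{-q}$.

\medskip\noindent{\it LEMMA 1.} Let $X$ be a centered real Gaussian $D\times n$ matrix whose vectorization has covariance $\preceq bI$. For $Q\in\mathbb C^{n\times n}$, $v\in\mathbb C^D$ and $q\ge2$,
\[
\big\|(XQX^\top-\E XQX^\top)v\big\|_{L^q}\le C\sqrt{D+q}\,\big(\|Q\|_F+\sqrt q\,\|Q\|\big)\|v\|. \quad\bullet
\]
{\it PROOF.} By Jensen's inequality we may replace the mean by $X'QX'^\top$, where $X'$ is an independent copy. The matrices $X_\pm=(X\pm X')/\sqrt2$ are independent copies of $X$, and
\[
XQX^\top-X'QX'^\top=X_+QX_-^\top+X_-QX_+^\top .
\]
Gaussian concentration gives $\|Xy\|_{L^q}\le C\sqrt{D+q}\,\|y\|$ for fixed $y$. It also gives $\|QX^\top v\|_{L^q}\le C(\|Q\|_F+\sqrt q\|Q\|)\|v\|$. Apply the first bound conditionally and then the second. $\quad\blacksquare$

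\medskip\noindent{\it LEMMA 2.} For $1\le r\le J$, with sums over $w\in\mathcal D^r$ and with $C$ independent of $L$,
\[
\sum_{w\ \rm light}\Pi(w)^{1/2}\lambda(w)^{-1/4}\le CL^{\frac12-\frac1{4r}},\qquad \sum_{w\ \rm heavy}\Pi(w)^{-\beta}\le CL^{-\beta}. \quad\bullet
\]
{\it PROOF.} Put $y=L^{1/r}$ and $\chi(w)=\Pi(w)\lambda(w)^{-1/4}y^{-(r-1/4)}$, so that $w$ is light exactly when $\chi(w)\le1$. For each fixed $t>0$, summing geometric series gives $\sum_{\lambda(w)=\lambda}\Pi(w)^t\le C\lambda^{rt}$.

In the first sum, the tuples with $\lambda(w)\le y$ therefore contribute at most $Cy^{r/2-1/4}$. Multiply each remaining term by $\chi(w)^{-t}\ge1$, where $\frac{r/2-1/4}{r-1/4}<t<\frac12$. The terms with $\lambda(w)=\lambda$ then sum to at most $C\lambda^{r/2-1/4}(\lambda/y)^{-t(r-1/4)}$. The sum of these over dyadic $\lambda>y$ is at most $Cy^{r/2-1/4}$.

A heavy tuple has $\lambda(w)>y$. Multiply its term by $\chi(w)^t>1$, where $\beta<t<\frac{\beta r}{r-1/4}$. The terms with $\lambda(w)=\lambda$ sum to at most $C\lambda^{-r\beta}(\lambda/y)^{t(r-1/4)}$. The sum of these over $\lambda>y$ is at most $Cy^{-r\beta}$. $\quad\blacksquare$

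\medskip\noindent{\it PROOF OF THEOREM 1.} We choose $C_1$ first, then $C_0$, then $\nu_0$. Put $q=\lceil(2d+2)\ln p\rceil+5$ and $\bar m=m+q$. Since $\bar n\ge n_1\ge\nu^{-2}$, condition \eqref{upper} gives
\begin{equation}\label{basic}
n\ge\max\{\nu^{-2},\ \bar m\nu^{-\epsilon},\ q\nu^{-1/\beta-\epsilon}\}.
\end{equation}
As $P\ge cn/\ln^2n$, it follows for small $\nu$ that $qL\le n$ and $4L\le P$. Fix $i,j$ and $A\supseteq\{i,j\}$ with $|A|\le2d+2$. Put $D=m|A|\le Cm$.

\smallskip{\it Step 1: Independent folds.} Before rescaling, the taper is supported in $\{0,\ldots,n-1\}$, takes values in $[0,1]$ and sums to $n/2$. Its squared norm is thus at least $n/4$. Each uniform factor has Fourier transform of modulus at most $1/2$ for $K_0/n\le|f|\le1/2$. Writing $\hat h$ for the Fourier transform of $h$, we obtain
\begin{equation}\label{taper}
\max_th(t)\le2/\sqrt n,\qquad \int_{|f|\ge K_0/n}|\hat h(f)|^2df\le2^{1-K_0}.
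\end{equation}
Let $\mathcal F_u$ be the set of $f$ such that $nf$ lies, modulo $P_0$, in $\pm[(3u-3)K_0,3uK_0]$. These sets are symmetric and are disjoint up to null sets. Hence the components $x^u$ of $x$ in the bands $\mathcal F_u$ are independent real Gaussian processes with PSDs $S1_{\mathcal F_u}$.

For $s\in\Lambda_u$, let $\xi^\circ(s)$ be the tapered DFT of $x^u$. The set $\mathcal F_u$ contains every frequency within $K_0/n$ of $s/n$. So $\xi(s)-\xi^\circ(s)$ has covariance $\preceq2^{1-K_0}bI$. Since $D+q+\ln n\le Cn$, with probability at least $1-e^{-q}$ we have, for all $s$ in all folds,
\[
\|\xi_A^\circ(s)\|\le C\sqrt n,\qquad\|\xi_A(s)-\xi_A^\circ(s)\|\le C\sqrt n\,2^{-K_0/2}.
\]
The integrand of $\hat\rho_{ij}(A)$ is a polynomial of bounded degree in $B(f)$, the $\xi_A(s)$ and their conjugates. Its coefficients and its number of terms are at most $n^C$. A Lipschitz function applied to the eigenvalues of a Hermitian matrix is Lipschitz in the Frobenius norm. Thus, on the above event, replacing $\xi$ by $\xi^\circ$ changes $\hat\rho_{ij}(A)$ by at most $n^C2^{-K_0/2}\le\nu^2/100$. In Steps 2--5 we make this replacement, so the folds are independent.

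\smallskip{\it Step 2: Mean and noise of one factor.} The kernel $V_\ell$ reproduces polynomials of degree at most $\ell$ and has $L^1$ norm at most $3$. By (C2),
\begin{equation}\label{LP}
\|S_A-V_\ell*S_A\|_\infty\le C\ell^{-\beta}\quad(\ell\ge1),\qquad\|W_\ell*S_A\|_\infty\le C\ell^{-\beta}\quad(\ell>\ell_0).
\end{equation}
Apply Bernstein's inequality \cite{DL}, $\|Q'\|_\infty\le2\pi\deg(Q)\|Q\|_\infty$, to the dyadic pieces of $S_A$. This gives $\|S_A(f)-S_A(f')\|\le C|f-f'|^{\beta'}$ with $\beta'=\min(\beta,2/3)$. With \eqref{taper}, the covariance of $\xi_A^\circ(s)$ is then within $CP^{-\beta'}$ of $S_A(s/n)$.

The set $\Lambda_u/n$ is invariant under shifts by $1/P$ modulo one. Averaging over it therefore integrates trigonometric polynomials of degree below $P$ exactly. In particular, for $\ell\le L$ the average of $|W_\ell(f-s/n)|$ is at most $6$, because Fej\'er kernels are nonnegative. Now replace $S_A$ by an approximant of degree $\lfloor P/2\rfloor$ from (C2), whose product with $W_\ell$ is integrated exactly. For $\ell\le L$ we obtain
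\begin{equation}\label{mean}
\|\E\hat S^u_\ell-W_\ell*S_A\|_\infty\le CP^{-\beta'}\le\nu^{1+c},
\end{equation}
where the last step uses \eqref{basic}.

Let $E^u_\ell=\hat S^u_\ell-\E\hat S^u_\ell$, which is Hermitian. We claim that for $\ell\le L$ and every nonrandom $D\times D$ matrix function $G$,
\begin{align}
\big\|\,\|GE^u_\ell\|_\star\big\|_{L^q}+\big\|\,\|E^u_\ell G\|_\star\big\|_{L^q}&\le C\sqrt{\bar m\ell/n}\;\|G\|_\star,\label{mult}\\
\Big\|\frac1m\int\tr(E^u_\ell G)\,df\Big\|_{L^q}&\le C\sqrt{q/(mn)}\;\|G\|_\star .\label{lin}
\end{align}
Let $X$ be the $D\times n$ record of $x^u$ on $A$. Its vectorization has covariance $\preceq bI$. Let $U$ have columns $(h(t)e^{-\iota2\pi st/n})_t$ for $s\in\Lambda_u$, so that $\|U\|\le2$ by \eqref{taper}. Then $\hat S^u_\ell(f)=XQ_fX^\top$ with
\[
Q_f=|\Lambda_u|^{-1}\,U\operatorname{diag}\big(W_\ell(f-s/n)\big)U^H .
\]
The kernel $W_\ell$ has degree below $2\ell$ and Fourier coefficients in $[0,1]$. Also $|\Lambda_u|\ge cn$. Parseval's identity on the $n$-point grid gives
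\begin{equation}\label{Qf}
\|Q_f\|_F\le C\sqrt{\ell/n},\qquad\|Q_f\|\le C\ell/n .
\end{equation}
Since $q\ell\le n$, Lemma 1 yields $\|E^u_\ell(f)v\|_{L^q}\le C\sqrt{\bar m\ell/n}\,\|v\|$. Minkowski's inequality in $L^{q/2}$, over $f$ and the rows or columns of $G$, proves \eqref{mult}.

The variable in \eqref{lin} is the centered version of
\[
\frac1{m|\Lambda_u|}\sum_{s\in\Lambda_u}\xi^\circ_A(s)^HG_s\,\xi^\circ_A(s),\qquad G_s=(W_\ell*G)(s/n).
\]
Parseval's identity gives $\sum_s\|G_s\|_F^2\le nm\|G\|_\star^2$. The Cauchy--Schwarz inequality gives $\|G_s\|\le C\sqrt{m\ell}\,\|G\|_\star$. So \eqref{HW} bounds the $L^q$ norm by $C(\sqrt q+q\sqrt{\ell/n})\|G\|_\star/\sqrt{mn}$, which proves \eqref{lin}.

\smallskip{\it Step 3: The pilot.} By Bernstein's inequality, $\|E^{2J+1}_{\ell_0}\|_\infty$ is at most a constant times the maximum of $|v^HE^{2J+1}_{\ell_0}(f)v|$ over a grid of $C\ell_0$ frequencies and a $\frac14$-net of at most $9^{2D}$ unit vectors. Apply \eqref{HW} and \eqref{Qf} with moment order $C\bar m\ell_0$, and take a union bound. By \eqref{tuning} and \eqref{basic}, $\bar m\ell_0^2/n\le\nu^\epsilon\ell_0^2\le\ell_0^{-2\beta}$. Together with \eqref{LP} and \eqref{mean}, this shows that with probability at least $1-e^{-q}$,
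\[
\|\hat S^{2J+1}_{\ell_0}-S_A\|_\infty\le C\ell_0^{-\beta}\le a/2 .
\]
Condition on fold $2J+1$ and assume this event. Then $B=(\hat S^{2J+1}_{\ell_0})^{-1}$, $\|B\|_\infty\le2/a$, and $\|\Gamma_\ell\|_\infty\le C\ell^{-\beta}$ for all $\ell\in\mathcal D$. Thus \eqref{neumann} holds for small $\nu$. Put $\bar\Gamma^u_\ell=\E\hat\Gamma^u_\ell$. By \eqref{mean}, for $\ell\le L$,
\begin{equation}\label{gam}
\hat\Gamma^u_\ell=\bar\Gamma^u_\ell-BE^u_\ell,\qquad\|\bar\Gamma^u_\ell-\Gamma_\ell\|_\infty\le C\nu^{1+c},\qquad\|\bar\Gamma^u_\ell\|_\infty\le C\ell^{-\beta}.
\end{equation}

\smallskip{\it Step 4: Bias.} The terms of \eqref{neumann} of length above $J$ have total norm at most $C\ell_0^{-\beta J}\le C\nu^2$. Every other tuple outside $\mathcal W$ has a heavy subtuple. Sum over the positions of that subtuple, over its entries by Lemma 2, and over the remaining entries by $\sum_{\ell\in\mathcal D}\ell^{-\beta}\le C$. These terms have total norm at most $CL^{-\beta}=C\nu/C_1$, with $C$ independent of $C_1$.

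By independence, $\Psi=\E\hat\Psi$ is \eqref{psihat} with $\bar\Gamma$ in place of $\hat\Gamma$. Since $|\mathcal W|\le C(\ln L)^J$, replacing $\bar\Gamma$ by $\Gamma$ costs at most $C(\ln L)^J\nu^{1+c}=o(\nu)$. The same holds for $\Psi'=\E\hat\Psi'$. On $m\times m$ blocks we have $\|\cdot\|_\star\le\|\cdot\|_\infty$. So for large $C_1$ and small $\nu$,
\begin{equation}\label{bias}
\|\Psi-(S_A^{-1})^{(ij)}\|_\star\le\nu/10,\qquad\|\Psi'-(S_A^{-1})^{(ij)}\|_\star\le\nu/10 .
\end{equation}

\smallskip{\it Step 5: Fluctuations.} Expand $Z=\hat\Psi-\Psi$ by \eqref{gam}. There is one term $Z_\alpha$ for each $\alpha=(w,\mathcal I)$, where $w\in\mathcal W$ and $\mathcal I$ is the nonempty set of positions at which $-BE^u_\ell$ is chosen. Put
\[
\kappa_\alpha=\lambda(w_{\mathcal I})^{-1/4}\prod_{u\in\mathcal I}\sqrt{\bar m\ell_u/n}\ \prod_{u\notin\mathcal I}\ell_u^{-\beta},\qquad\omega=\sqrt{\frac q{m\bar m}}\le\min\Big\{1,\frac{\sqrt q}m\Big\}.
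\]
Expand $Z'=\hat\Psi'-\Psi'$ in the same way.

The inner product $\langle Z_\alpha,Z'_{\alpha'}\rangle$ is the normalized integrated trace of a product whose noise factors come from distinct folds. Pick a noise factor $E$ of the largest scale $\lambda$. By cyclicity, the inner product equals $\frac1m\int\tr(EG)\,df$, where $G$ is the product of the other factors and is independent of $E$. Apply \eqref{lin} conditionally on $G$. To bound $\|G\|_\star$ in $L^q$, start from $\|I\|_\star\le C$ and multiply one factor at a time. Use \eqref{mult} for the noise factors and the sup norms for the others. Since $\sqrt{q/(mn)}=\omega\lambda^{-1/2}\sqrt{\bar m\lambda/n}$, we obtain
\[
\|\langle Z_\alpha,Z'_{\alpha'}\rangle\|_{L^q}\le C\omega\,\kappa_\alpha\kappa_{\alpha'} .
\]
The same argument, building $G$ outward from $\Psi'^H$, gives $\|\langle Z_\alpha,\Psi'\rangle\|_{L^q}\le C\omega\kappa_\alpha\|\Psi'\|_\star$. The bound for $\langle\Psi,Z'_{\alpha'}\rangle$ is symmetric.

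Each $w_{\mathcal I}$ is light. By Lemma 2,
\[
\kappa:=\sum_\alpha\kappa_\alpha\le C\sum_{r=1}^J(\bar m/n)^{r/2}L^{\frac12-\frac1{4r}},\qquad\text{so that}\qquad
\omega\kappa^2\le C\nu^2\max_{r\le J}\Big(\frac{\bar m\,n_r}{m\,n}\Big)^r .
\]
By \eqref{upper}, a large $C_0$ makes $\omega\kappa^2/\nu^2$ as small as we wish. Since $\omega\le1$, the same is true of $\omega\kappa/\nu$. Hence, with probability at least $1-3e^{-q}$,
\begin{equation}\label{fluct}
|\langle Z,Z'\rangle|\le\frac{\nu^2}{20},\qquad|\langle Z,\Psi'\rangle|\le\frac\nu{20}\|\Psi'\|_\star,\qquad|\langle\Psi,Z'\rangle|\le\frac\nu{20}\|\Psi\|_\star .
\end{equation}

\smallskip{\it Step 6: Graph recovery.} Put $\nu_{ij}(A)=\|(S_A^{-1})^{(ij)}\|_\star$. By Step 1, \eqref{bias} and \eqref{fluct}, the actual statistic satisfies
\[
|\hat\rho_{ij}(A)-\nu_{ij}(A)^2|\le0.3\,\nu\,\nu_{ij}(A)+0.08\,\nu^2 .
\]
This holds for all $(i,j,A)$ simultaneously, except with probability at most $5p^{2d+2}e^{-q}<0.05$.

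Suppose that $A$ contains the neighbors of $i$. The Schur complement formula $S_A^{-1}=\Phi_{AA}-\Phi_{AA^c}\Phi_{A^cA^c}^{-1}\Phi_{A^cA}$ then gives $\nu_{ij}(A)=\nu_{ij}$. If $\nu_{ij}=0$, take $A_1$ to be the neighborhood of $i$; the left side of \eqref{rule} is at most $0.08\nu^2$. If $\nu_{ij}\ge\nu$, take $A_2$ to be that neighborhood, whatever $A_1$ is; the left side is at least $0.62\nu^2$. $\quad\blacksquare$

\subsection{PROOFS OF THEOREMS 2 AND 3}\label{appB}
Fix $r\ge1$, $m\ge2r(2r+1)$ and $0<\sigma\le1/10$. Put $N=\lfloor m/(2r(2r+1))\rfloor$. Consider a cycle with vertices $v=0,\ldots,2r-1$, and attach a copy of $\mathbb R^2$ to each vertex. For $\theta\in[0,\pi]$, let $Z_\theta$ be the orthogonal matrix that maps block $v$ to block $v+1$ by the identity for $v<2r-1$, and maps the last block to block $0$ by rotation through $\theta$. Put
\[
F_\theta=-\sigma(Z_\theta+Z_\theta^\top).
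\]
Take $N$ independent vectors with covariance $I+F_\theta$. Give every vertex $2r-1$ further groups of $N$ independent standard Gaussian coordinates. Each vertex now has $(2r+1)N$ coordinates. Let $\Sigma_\theta$ be the covariance of all of them.

Draw $K$ independent samples from $\mathcal N(0,\Sigma_\theta)$. Let $X_v$ be the $(2r+1)N\times K$ data matrix at vertex $v$, and let $G=(X_v^\top X_v)_v$ be the tuple of Gram matrices.

\medskip\noindent{\it LEMMA 3.} Let $y(\theta)$ be the mean of a fixed $[0,1]$-valued function of $M$ independent copies of $G$. For even $q$ with $2\le q\le\min\{K,3m\}$,
\begin{equation}\label{lem3}
|y(0)^{1/q}-y(\pi)^{1/q}|\le C\sqrt{M/q}\;\Delta,\qquad\Delta=N(\sigma^2K/N)^r. \quad\bullet
\end{equation}

\noindent{\it PROOF.} Write $F=F_\theta\otimes I_K$, $\dot F=\partial_\theta F$ and $\Upsilon=I+F$. For real symmetric $K\times K$ matrices $T_v$, put
\[
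T=\bigoplus_vI_2\otimes T_v,\qquad D=2\iota T(I-2\iota T)^{-1},\qquad \mathrm e_T=\exp\Big(\iota\sum_v\tr T_vG_v\Big),\qquad\phi_\theta=\E\,\mathrm e_T .
\]
Up to a factor free of $\theta$, $\phi_\theta$ equals $\det(I-2\iota\Upsilon T)^{-N/2}$. Moreover $I-2\iota\Upsilon T=(I-FD)(I-2\iota T)$. Hence
\[
\partial_\theta\phi_\theta=\tfrac N2\tr(\dot F\Omega)\,\phi_\theta,\qquad\Omega:=D(I-FD)^{-1}=\sum_{k=0}^{2r-2}(DF)^kD+(DF)^{2r-1}\Omega .
\]
We have $\tr(\dot F(DF)^kD)=\partial_\theta\tr\big((FD)^{k+1}\big)/(k+1)$. The last trace is a sum over closed walks of length $k+1$ on the cycle. A closed walk shorter than $2r$ has winding number zero. Its rotations therefore cancel, since $D$ acts as the identity on each $\mathbb R^2$. So the terms with $k\le2r-2$ vanish, and
\begin{equation}\label{dphi}
\partial_\theta\phi_\theta=\tfrac N2\tr\big(\dot F(DF)^{2r-1}\Omega\big)\,\phi_\theta .
\end{equation}

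We now realize each factor $D$, and the factor $\Omega$, by a separate part of the sample. For $g\sim\mathcal N(0,\Upsilon)$,
\[
\E[gg^\top e^{\iota g^\top Tg}]=(I-2\iota\Upsilon T)^{-1}\Upsilon\,\E e^{\iota g^\top Tg}.
\]
With $\zeta=\Upsilon^{-1}g$, this becomes $\E[(\zeta\zeta^\top-\Upsilon^{-1})e^{\iota g^\top Tg}]=\Omega\,\E e^{\iota g^\top Tg}$. The sample contains $N$ independent such vectors; call the corresponding transforms $\zeta_1,\ldots,\zeta_N$.

Let $G_{u,v}$ be the Gram matrix of the $u$th standard group at vertex $v$, and put
\[
Y_u=\bigoplus_vI_2\otimes(G_{u,v}/N-I_K),\qquad u\in[2r-1].
\]
The same Gaussian identity with identity covariance gives $\E[Y_u\mathrm e_T]=D\phi_\theta$. The $Y_u$ and the $\zeta_k$ come from independent parts of the sample, over which $\mathrm e_T$ factorizes. Thus \eqref{dphi} says that $\partial_\theta\phi_\theta=\E[\Xi\,\mathrm e_T]$, where
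\[
\Xi=\frac12\sum_{k=1}^N\tr\big(Q(\zeta_k\zeta_k^\top-\Upsilon^{-1})\big),\qquad Q=\dot F\,Y_1F\,Y_2F\cdots Y_{2r-1}F .
\]
The variable $\Xi$ is real, has mean zero, and does not depend on $T$.

Let $2\le t\le q$, so that $t\le K$ and $t\le CN$. Lemma 1 gives $\|Y_uz\|_{L^t}\le C\sqrt{K/N}\,\|z\|$ for each fixed vector $z$. Also $\|\dot F\|_F\le C\sigma\sqrt K$ and $\|F\|\le2\sigma$. Multiplying one factor at a time, with Minkowski's inequality over rows, gives
\[
\big\|\,\|Q\|_F\big\|_{L^t}\le C\sigma^{2r}\sqrt K\,(K/N)^{r-1/2}.
\]
Conditionally on $Q$, \eqref{HW} bounds $\|\Xi\|_{L^t}$ by $C(\sqrt{tN}+t)\|Q\|_F$. Hence $\|\Xi\|_{L^t}\le C\sqrt t\,\Delta$.

For $M$ copies of $G$, the derivative identity holds with the sum $\bar\Xi$ of $M$ independent copies of $\Xi$. The even moments of $\Xi$ up to order $q$ are at most those of $\mathcal N(0,C\Delta^2)$. Symmetrizing and expanding the $q$th power therefore gives $\|\bar\Xi\|_{L^q}\le C\sqrt{qM}\,\Delta$.

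Integrate the derivative identity in $\theta$, and use the fact that a finite signed measure is determined by its Fourier transform. If $\psi$ denotes the given function, it follows that $y$ is absolutely continuous with $y'=\E[\bar\Xi\psi]$. H\"older's inequality gives $|y'|\le C\sqrt{qM}\,\Delta\,y^{1-1/q}$. Integrate the resulting bound on the derivative of $(y+\delta)^{1/q}$ and let $\delta\downarrow0$. $\quad\blacksquare$

\medskip\noindent{\it PROOF OF THEOREM 2.} Put $c_0=(a+b)/2$.

For (i), start from $S=c_0I$ and set $S^{(12)}(f)=S^{(21)}(f)^H=c_0^2\nu e^{-\iota2\pi nf}I_m$. This creates one edge, of strength at least $\nu$. Condition (C1) holds for small $\nu$, and (C2) holds if $c_0^2\nu\le H_0n^{-\beta}$. Only the covariances at lags $\pm n$ have changed. So $n$ samples have the same law as under $S=c_0I$, whose graph is empty. This proves (i).

For (ii), put $\sigma=C'\nu^{1/r}$ and $M=\lfloor c'\sigma^{-1/\beta}\rfloor$, with $C'$ large and $c'$ small. Let $p'=\lfloor p/3\rfloor$, and let $q$ be the largest even integer not exceeding $2+\ln p'$. Let $K$ be the largest even integer for which the right side of \eqref{lem3} is at most $1/10$. Up to constant factors, $K$ equals $n_r\nu^{1/(\beta r)}$, and so $MK\ge cn_r$. The hypotheses give $q\le3m$ and $K\ge cC_0\ln(pm/\nu)\ge q$. We show that no estimator succeeds with $n\le MK/24$ samples.

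\smallskip{\it Step 1: Two processes on three nodes.} Assign the coordinates of vertex $0$ to node 1, those of vertex $r$ to node 2, and all others to node 3. Fill each node up to $m$ attributes with independent standard coordinates, and keep the name $\Sigma_\theta$. For $l\in[M]$, let $O_l$ apply an independent Haar orthogonal matrix to the coordinates of each vertex, and the identity to the filling.

Fix a smooth function $0\le\varphi\le1$, compactly supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. Put $\varphi_l(f)=\varphi(2M|f|-l+1)$. For $\theta\in\{0,\pi\}$, define
\begin{equation}\label{hard}
S(f)=c_0\Big(1-\sum_l\varphi_l(f)\Big)I+c_0\sum_l\varphi_l(f)\,O_l\Sigma_\theta O_l^\top .
\end{equation}
Then $\|S-c_0I\|_\infty\le2c_0\sigma$, which gives (C1). The derivative of $S$ of order $k=\lceil\beta\rceil$ has norm at most $C\sigma M^k$. By Jackson's theorem \cite{DL}, whose proof by convolution applies to matrix functions, $S$ is approximated in degree $\ell$ to within
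\[
C\sigma\min\{1,(M/\ell)^k\}\le C\sigma M^\beta\ell^{-\beta}.
\]
This gives (C2) for small $c'$. Condition (C3) holds because $d\ge2$.

In band $l$, up to $O_l$ and the factor $c_0$, the inverse PSD of each of the $N$ coupled copies is
\[
\sum_{k\ge0}t^k(Z_\theta+Z_\theta^{-1})^k,\qquad t=\sigma\varphi_l(f).
\]
Its $(0,r)$ block involves only the sums $Z_\theta^j+Z_\theta^{-j}$ with $j$ an odd multiple of $r$. For $\theta=\pi$ these vanish, because $Z_\pi^{2r}=-I$. So $\{1,2\}$ is not an edge. For $\theta=0$ the block is a multiple of $I_2$ with coefficient at least $2t^r$. Since $t=\sigma$ on half of the frequencies and $N\ge cm$, we get $\nu_{12}\ge c\sigma^r\ge\nu$ for large $C'$.

If $r=1$, node 3 is isolated. If $r\ge2$, then for both values of $\theta$ the $(0,1)$ and $(r,r-1)$ blocks are within $t/2$ of $tI_2$. So $\nu_{13},\nu_{23}\ge c\sigma\ge\nu$. Thus (C4) holds in every case.

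\smallskip{\it Step 2: Reduction to Gram matrices.} By \eqref{hard}, the record is a sum of independent parts. The first does not depend on $\theta$. Part $l$ has covariance $c_0\mathcal T_l\otimes O_l\Sigma_\theta O_l^\top$, where
\[
\mathcal T_l=\int\varphi_l(f)\,\mathbf e_f\mathbf e_f^H\,df,\qquad \mathbf e_f=(e^{\iota2\pi ft})_{t=0}^{n-1}.
\]
The matrix $\mathcal T_l$ is real and symmetric. In its eigenbasis, part $l$ is a known linear function of i.i.d.\ samples from $\mathcal N(0,O_l\Sigma_\theta O_l^\top)$, one for each eigenvalue. We keep only the $K$ largest eigenvalues.

The support of $\varphi_l$ lies within $1/(4M)$ of $\pm f_l$, where $f_l=(l-\frac12)/(2M)$. Consider the span of the $K$ real sequences $t^k\cos2\pi f_lt$ and $t^k\sin2\pi f_lt$ with $0\le k<K/2$. For $f$ in the support, Taylor's theorem approximates $\mathbf e_f$ from this span, entrywise, to within
\[
\frac{(\pi n/(2M))^{K/2}}{(K/2)!}\le\Big(\frac{e\pi n}{MK}\Big)^{K/2}\le e^{-K/2}.
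\]
So the discarded eigenvalues sum to at most $ne^{-K}\int\varphi_l$. In all, we remove a positive semidefinite matrix of trace at most $Cmne^{-K}$ from a covariance that is $\succeq aI$. By the Gaussian relative entropy formula and Pinsker's inequality, the law changes by at most $Cmne^{-K}$ in total variation. This is at most $0.03/p$ when $C_0$ is large.

The truncated record is a function of $K$ samples per band and of independent noise. At each vertex the data matrix is a Haar rotation of $X_v$, and its conditional law depends only on $X_v^\top X_v$. After averaging over the $O_l$, the truncated record can therefore be simulated, without knowing $\theta$, from $M$ independent copies of $G$.

\smallskip{\it Step 3: Testing.} Let $y(\theta)$ be the probability that a test on the truncated record reports the edge $\{1,2\}$. If $y(0)\ge1/2$, Lemma 3 gives
\[
y(\pi)\ge(2^{-1/q}-0.1)^q\ge0.6^q\ge0.36/p'.
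\]
In either case the two error probabilities sum to at least $0.36/p'$. On the actual record they sum to at least $0.3/p'$.

Now form $p'$ independent triples of nodes. Give each its own rotations and its own uniform $\theta\in\{0,\pi\}$. Let any remaining nodes be independent with PSD $c_0I$. Every realization satisfies (C1)--(C4). The posterior factorizes over the triples, so any estimator decides all of them correctly with probability at most
\[
(1-0.15/p')^{p'}\le e^{-0.15}<0.95 .
\]
Hence $n^*>MK/24\ge cn_r$. $\quad\blacksquare$

\medskip\noindent{\it PROOF OF THEOREM 3.} (i) Put $r_0=\lceil1/(\beta\eta)\rceil$ and $\epsilon=\min\{1,\eta/(2r_0)\}$. The bounds on $m$ and $\ln p$ give
\begin{equation}\label{dom}
\bar n\ge n_{r_0}\ge m\nu^{-\epsilon},\qquad\bar n\ge n_1\ge\nu^{-1/\beta-\epsilon}\ln p .
\end{equation}
Since $\ln p\le m$, Theorem 1 yields $n^*\le C\bar n$.

For the converse, note that $n_r\le m\nu^{-(2+1/\beta)/r}$. By \eqref{dom}, the supremum $\bar n$ is attained at some $r\le(2+1/\beta)/\epsilon$. If $r=1$, then $m\ge6=2r(2r+1)$. If $r\ge2$, then $n_r\ge n_1$ forces $m\ge\nu^{-2}$, which exceeds $2r(2r+1)$ for small $\nu$. By \eqref{dom} again, for small $\nu$,
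\[
n_r\nu^{1/(\beta r)}\ge\nu^{-\epsilon}\ln p\ge C_0\ln(pm/\nu).
\]
Theorem 2(ii), applied to finitely many values of $r$, gives $n^*\ge c\bar n$.

(ii) We have $n_r=\nu^{-e_r(\mu)+o(1)}$ uniformly in $r$, and $\sup_re_r(\mu)\ge\mu$. Theorem 1 gives the upper bound because $\epsilon$ is arbitrary. If $e(\mu)=1/\beta$, Theorem 2(i) gives the lower bound. Otherwise choose a fixed $r$ with $e_r(\mu)>1/\beta$ and with $e_r(\mu)$ arbitrarily close to $e(\mu)$. When $\mu=0$, take the maximizer $r=1$. The hypotheses of Theorem 2(ii) then hold for small $\nu$, and $n^*\ge\nu^{-e_r(\mu)+o(1)}$. $\quad\blacksquare$

\end{document}
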